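\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\inlinesection}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}

\title{A Short Proof that KNN Shapley Importance\\ over Pipelines Is Tractable\\[0.5em]
\large A Telescoping Sum Meets Owen's Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data usually reaches a model through a pipeline that joins, filters and augments it. Karla\v{s} et al.\ showed that the Shapley values of the pipeline's inputs can be computed in \textsf{PTIME} when the model is a $K$-nearest-neighbor (KNN) classifier, the utility is additive, and the pipeline has additive decision diagrams of polynomial size. Their proof counts subsets by their size, two boundary tuples and two label tallies, on a product of two diagrams.

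We give a self-contained proof of less than a page. The neighbors vote one at a time, and each is charged the change in utility that its vote causes. A one-line recurrence on the given diagram yields the expected charge, and Owen's integral turns expectations into Shapley values. The proof needs no counting oracle and no operations on diagrams. It also covers unordered diagrams, and subsets that produce fewer than $K$ training examples.
\end{abstract}

\section{Introduction}

The Shapley value is a common way to decide which training examples help or harm a model. Its definition ranges over exponentially many subsets, so exact computation depends on the structure of the model. Nearest-neighbor models have such structure~\cite{jia}.

\inlinesection{\emph{Data Importance over Pipelines.}}
A pipeline complicates matters, since one input can produce many examples and one example can require several inputs. The main theorem of Karla\v{s} et al.~\cite[Theorem~4.1]{source} says that KNN Shapley values remain tractable if the pipeline is described by small additive decision diagrams (ADDs). A conference version appeared as~\cite{iclr}; our references follow the numbering of~\cite{source}.

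Their proof, the only one we know of, follows two runs of the classifier at once: one with the input being valued and one without it. Most of its machinery serves to keep the two runs aligned. This suggests a question:
\begin{quote}
\emph{Can the theorem be proved by looking at one run of the classifier, one vote at a time?}
\end{quote}

\inlinesection{\emph{Technical Contributions.}}
\textbf{Our first contribution} is such a proof, given in full in Section~\ref{sec:proof}. It rests on a telescoping identity, Equation~\eqref{eq:telescope}, which writes the utility as a sum of terms that each depend on a single given diagram. Two classical steps finish the argument: expanding an expectation along a decision diagram~\cite{rauzy}, and Owen's integral~\cite{owen}. We derive both where we use them.

\textbf{Our second contribution} is a by-product. The same identity treats the map, fork and join pipelines of~\cite{source} together, and lowers the cost for joins from quartic to quadratic.

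\section{Preliminaries}

This section recalls (1) pipelines and their provenance, and (2) decision diagrams.

\subsection{ML Pipelines}

We number the input tuples $A=\{1,\dots,n\}$. On all of $A$, the pipeline $f$ produces a set $T$ of $m$ \emph{outputs}, each with a label in a finite set $\mathcal{Y}$. Every output has a positive Boolean formula over the inputs, called its \emph{provenance}. On a subset $S\subseteq A$, the pipeline produces the set $f(S)\subseteq T$ of outputs whose provenance $S$ satisfies.

\subsection{Additive Decision Diagrams}

A \emph{value set} $\mathcal{E}$ is a finite set with an associative addition and a zero. An \emph{ADD} is a rooted directed acyclic graph with one sink $\boxdot$. Every other node $\nu$ tests an input $a(\nu)$. It has a \emph{low} edge to a node $\nu_0$ and a \emph{high} edge to a node $\nu_1$, carrying increments $w_0(\nu),w_1(\nu)\in\mathcal{E}$. No path tests an input twice. The nodes compute the functions
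\[
\mathrm{val}_{\boxdot}(S)=0,\qquad
\mathrm{val}_{\nu}(S)=
\begin{cases}
w_0(\nu)+\mathrm{val}_{\nu_0}(S), & a(\nu)\notin S,\\
w_1(\nu)+\mathrm{val}_{\nu_1}(S), & a(\nu)\in S,
\end{cases}
\]
and the ADD computes the function at its root. In~\cite{source}, every path must also test all inputs in one common order. We do not require this.

\section{Data Importance over ML Pipelines}

We state the problem and then describe the existing solution.

\subsection{Formal Problem Definition}

\inlinesection{Shapley Value.}
Let $u(S)$ be the utility of the model trained on $f(S)$. The Shapley value of input $i$ is
\begin{equation}\label{eq:shapley}
\varphi_i=\frac1n\sum_{S\subseteq A\setminus\{i\}}\binom{n-1}{|S|}^{-1}\bigl(u(S\cup\{i\})-u(S)\bigr).
\end{equation}

\inlinesection{Additive Utilities.}
A utility is \emph{additive} if it is a constant times a sum, over a fixed validation set, of scores $u_T(y,t_{val})$, where $y$ is the label predicted for $t_{val}$. The constant and the scores are rational numbers computable in polynomial time. Since \eqref{eq:shapley} is linear in $u$, we fix one validation tuple from now on. All running times are per validation tuple.

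\inlinesection{Nearest Neighbors.}
Let $1\le K\le m$. Order $T$ by decreasing similarity to $t_{val}$, breaking ties by a fixed rule, and call this order $\prec$. The \emph{neighbors} for $S$ are the first $\min(K,|f(S)|)$ tuples of $f(S)$. Let $\delta_t\in\mathbb{N}^{\mathcal{Y}}$ be the unit vector of the label of $t$. The \emph{tally} of a set of outputs is the sum of their vectors $\delta_t$. The tally of the neighbors lies in
\[
\Gamma=\{\gamma\in\mathbb{N}^{\mathcal{Y}}:|\gamma|\le K\},\qquad\text{where } |\gamma|=\textstyle\sum_y\gamma_y,
\]
and it determines the prediction. Hence
\[
u(S)=g(\text{tally of the neighbors for }S),\qquad g(\gamma)=u_T(\mathrm{argmax}_y\,\gamma_y,\;t_{val}).
\]
We allow any $g:\Gamma\to\mathbb{Q}$ computable in polynomial time. This covers the usual rules for tied votes. It also covers both ways of handling fewer than $K$ examples: letting them all vote, or assigning a default utility.

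As in~\cite[Section~5.2.1]{source}, the number of tallies $|\Gamma|=\binom{K+|\mathcal{Y}|}{K}$ is taken to be polynomial in the size of the data. This holds whenever $K$ or $|\mathcal{Y}|$ is fixed.

\inlinesection{Expressing a Pipeline by ADDs.}
We use the value set $\mathcal{E}=\Gamma\cup\{\infty\}$. Addition is vector addition, except that the result is $\infty$ if a summand is $\infty$ or the sum leaves $\Gamma$. For $t\in T$, define in this value set
\begin{equation}\label{eq:tau}
\tau_t(S)=
\begin{cases}
\sum_{t'\in f(S),\ t'\preceq t}\delta_{t'}, & t\in f(S),\\
\infty, & t\notin f(S).
\end{cases}
\end{equation}
Thus $\tau_t(S)\ne\infty$ exactly when $t$ is a neighbor for $S$. We say that $f$ is \emph{expressed by ADDs of size $s$} if, for every validation tuple and every $t$, an ADD for $\tau_t$ with at most $s$ nodes is given or can be built in polynomial time. These are the diagrams into which~\cite[Section~5.2.2]{source} compiles a pipeline. A diagram for untruncated tallies also qualifies, once increments outside $\Gamma$ are read as $\infty$.

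\subsection{Prior Work and Challenges}

The proof in~\cite{source} classifies each subset $S$ by five quantities: its size $\alpha$, the $K$-th neighbors $t,t'$ for $S$ and $S\cup\{i\}$, and the two tallies $\gamma,\gamma'$. Writing $\omega$ for the number of subsets in a class, it arrives at
\[
\frac1n\sum_{t,t'}\sum_{\alpha}\binom{n-1}{\alpha}^{-1}\sum_{\gamma,\gamma'}\bigl(g(\gamma')-g(\gamma)\bigr)\,\omega_{t,t'}(\alpha,\gamma,\gamma').
\]
To evaluate the \emph{counting oracle} $\omega$, it restricts two diagrams at $i$ and merges them by a product construction. Three lemmas then justify model counting, bound the size of the product, and identify its model counts with $\omega$.

A subset with fewer than $K$ outputs belongs to no class, although it appears in \eqref{eq:shapley}. Using its last neighbor in place of the $K$-th does not directly help, because $\tau_t(S)$ does not reveal whether $t$ is last. Our proof never has to identify the last neighbor.

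\section{The Telescoping Approach}

We state the theorem, recall the pipelines it is meant for, and discuss its hypotheses.

\subsection{Overview}

\begin{theorem}[{\cite[Theorem~4.1]{source}}]\label{thm:main}
For a pipeline expressed by ADDs of polynomial size and followed by a KNN classifier, the Shapley value $\varphi_i$ of every input under every additive utility is computable in polynomial time.
\end{theorem}

Our proof uses $O(nms|\Gamma|)$ arithmetic operations for diagrams of size $s$. To see the idea, let $K=3$ and score $1$ when the correct label is strictly ahead. If the neighbors vote \emph{right, wrong, right}, the running score is $0,1,0,1$, so we charge them $+1,-1,+1$. The charges add up to the utility. Moreover, the charge of $t$ depends only on the tally just after $t$ has voted, which is exactly what the diagram for $\tau_t$ computes.

\subsection{Canonical ML Pipelines}

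Three families are singled out in~\cite{source}. In a \textbf{fork pipeline}, each output requires exactly one input. A \textbf{map pipeline} is a fork pipeline with at most one output per input. In a \textbf{one-to-many join pipeline}, the inputs are \emph{facts} and \emph{dimension tuples}, and each fact is attached to one dimension tuple. An output requires one fact together with that fact's dimension tuple.

\subsection{Discussion: Are the Hypotheses the Same?}

An intermediate statement of~\cite{source}, its Theorem~5.1, assumes small diagrams for \emph{pairs} of outputs. One could read the hypothesis of the main theorem in that way. Appendix~\ref{app:pairs} shows that our argument covers this reading too.

The bound on $|\Gamma|$ appears in the proof in~\cite{source}, but not in the statement of its theorem. Unless $\mathsf{FP}=\#\mathsf{P}$, it cannot be dropped.

\begin{proposition}\label{prop:hard}
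If both $K$ and $|\mathcal{Y}|$ are unbounded, computing $\varphi_i$ is $\#\mathsf{P}$-hard, even for accuracy and for fork pipelines, whose ADDs have $n+1$ nodes.
\end{proposition}

The proof is in Appendix~\ref{app:hard}.

\section{Algorithm Framework: One Vote at a Time}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\inlinesection{Step 1: Telescope.}
For $t\in T$ and $e\in\mathcal{E}$, define the \emph{charge}
\[
h_t(e)=
\begin{cases}
g(e)-g(e-\delta_t), & \text{if } e\in\Gamma \text{ and } e-\delta_t\in\Gamma,\\
0, & \text{otherwise.}
\end{cases}
\]
Given $S$, let $t_1\prec\dots\prec t_k$ be its neighbors, and put $\gamma_j=\delta_{t_1}+\dots+\delta_{t_j}$ and $\gamma_0=0$. By \eqref{eq:tau}, $\tau_{t_j}(S)=\gamma_j$, and $\tau_t(S)=\infty$ for every other $t$. Therefore
\begin{equation}\label{eq:telescope}
u(S)=g(\gamma_k)=g(0)+\sum_{j=1}^{k}\bigl(g(\gamma_j)-g(\gamma_{j-1})\bigr)=g(0)+\sum_{t\in T}h_t\bigl(\tau_t(S)\bigr).
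\end{equation}

\inlinesection{Step 2: Take Expectations.}
Let the random set $\bS$ contain each input $a$ independently with probability $q_a$. For a node $\nu$ of the diagram for $\tau_t$ and for $e\in\mathcal{E}$, put $F_t(\nu,e)=\E\,h_t(e+\mathrm{val}_\nu(\bS))$. Then $F_t(\boxdot,e)=h_t(e)$. If $\nu$ tests $a$, then no node below $\nu$ does, so conditioning on whether $a\in\bS$ gives
\begin{equation}\label{eq:rec}
F_t(\nu,e)=(1-q_a)\,F_t\bigl(\nu_0,\,e+w_0(\nu)\bigr)+q_a\,F_t\bigl(\nu_1,\,e+w_1(\nu)\bigr).
\end{equation}
We fill in these tables from the sink upward. By \eqref{eq:telescope}, $\E\,u(\bS)=g(0)+\sum_t F_t(\mathrm{root},0)$.

\inlinesection{Step 3: Integrate.}
Write $U_b(q)$ for $\E\,u(\bS)$ when $q_i=b$ and $q_a=q$ for all $a\ne i$. Then
\[
U_1(q)-U_0(q)=\sum_{S\subseteq A\setminus\{i\}}q^{|S|}(1-q)^{n-1-|S|}\bigl(u(S\cup\{i\})-u(S)\bigr).
\]
Euler's beta integral $\int_0^1q^k(1-q)^{n-1-k}\,dq=\frac1n\binom{n-1}{k}^{-1}$ turns this sum into \eqref{eq:shapley}:
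\begin{equation}\label{eq:owen}
\varphi_i=\int_0^1\bigl(U_1(q)-U_0(q)\bigr)\,dq.
\end{equation}
The algorithm runs \eqref{eq:rec} for $b=0$ and $b=1$, with $q$ as an indeterminate, and integrates the polynomial $U_1-U_0$ term by term.

\inlinesection{Complexity.}
There are at most $2ms|\mathcal{E}|$ table entries. Each is a polynomial in $q$ of degree less than $n$ and costs $O(n)$ operations, for a total of $O(nms|\Gamma|)$. After we clear the denominators of $g$, all their coefficients are integers. A step of \eqref{eq:rec} at most triples the largest absolute value of a coefficient, and paths have length at most $n$. So all numbers have polynomially many bits. \qed

\subsection{Canonical Pipelines}

The canonical pipelines are expressed by ADDs of size $n+1$. For a join, list the dimension tuples, each followed by its facts. Create one node per input in this order, and then the sink. Every edge leads to the next node, except that the low edge of a dimension tuple skips its facts. To compute $\tau_t$, put on the high edge of each fact the tally of its outputs $t'\preceq t$. Put $\infty$ on the low edges of the inputs that $t$ requires, and $0$ on all other edges. For fork and map pipelines, omit the dimension tuples.

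For fixed $K$ and $|\mathcal{Y}|$, the algorithm above thus takes $O(n^2m)$ operations. Consecutive outputs can share their work, which gives a better bound.

\begin{corollary}\label{cor:canonical}
Fix $K$ and $|\mathcal{Y}|$. For map, fork and one-to-many join pipelines, $\varphi_i$ can be computed with $O(n(n+m))$ arithmetic operations once $T$ is sorted.
\end{corollary}

The proof is in Appendix~\ref{app:canonical}. The bounds in~\cite{source} are $O(n^2)$ for maps, $O(m^2n^2)$ for forks, and $O(n^4)$ for joins with $m=O(n)$.

\subsection{Special Case: One Neighbor}

Let $K=1$ and consider a map or fork pipeline. Only the first output of an input can be the neighbor, and inputs without outputs have value $0$. Number the remaining inputs so that their first outputs are $t_1\prec t_2\prec\cdots$, and put $G_j=g(\delta_{t_j})-g(0)$. Equation~\eqref{eq:telescope} gives $\E\,u(\bS)=g(0)+\sum_jG_j\,q_j\prod_{l<j}(1-q_l)$, so \eqref{eq:owen} becomes
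\[
\varphi_i=\int_0^1\Bigl(G_i(1-q)^{i-1}-\sum_{j>i}G_j\,q(1-q)^{j-2}\Bigr)dq=\frac{G_i}{i}-\sum_{j>i}\frac{G_j}{j(j-1)}.
\]
Suffix sums give all values in $O(m+n\log n)$ operations. This recovers the case $K=1$ of Jia et al.~\cite{jia} and its extension to forks in~\cite{source}.

\section{Related Work}

\inlinesection{Nearest-Neighbor Valuation.}
Exact KNN Shapley values originate with Jia et al.~\cite{jia}. Counting by the $K$-th neighbor and a label tally appears in~\cite{certain}, and the functions $\tau_t$ and their diagrams are due to~\cite{source}. Later algorithms cover weighted classifiers~\cite{wang}, Banzhaf values~\cite{zhang} and weighted regression~\cite{lyu}. They treat each training example as a player, and distinguish whether a new example joins the neighbors or evicts one. They do not address pipelines, although for map pipelines with two classes the algorithm of~\cite{lyu} is faster than Corollary~\ref{cor:canonical}. We are not aware of an earlier use of \eqref{eq:telescope} for this problem.

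\inlinesection{Compactly Represented Games.}
Shapley values are tractable for games given by one algebraic decision diagram~\cite{aadithya}, or by a one-pass algorithm with few states~\cite{bhagat}. The latter work is the closest to our Step~1: it splits a game into fixed weights of selected elements, as in a top-$k$ sum, and then counts subsets by size. A majority vote is not a sum of fixed weights, which is why our charges depend on the running tally.

\inlinesection{Shapley Values from Expectations.}
Equation~\eqref{eq:owen} is Owen's formula~\cite{owen}, recently applied to product games in~\cite{quadra}. Equation~\eqref{eq:rec} is the standard way to compute probabilities on a decision diagram~\cite{rauzy}. For Boolean queries, Shapley values reduce by interpolation to probabilistic query evaluation~\cite{deutch,karmakar} and to model counting~\cite{kara}. To use those reductions here, one would still have to decompose the KNN utility, and then convert the ADDs into Boolean circuits. Our proof needs neither the conversion nor the interpolation.

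\section{Conclusion}

The KNN utility is a sum of charges, one for each output of the pipeline, and each charge can be read from that output's decision diagram. With this observation, the theorem of Karla\v{s} et al.\ follows from one recurrence and one integral.

\begin{thebibliography}{99}\small

\bibitem{source} B.~Karla\v{s}, D.~Dao, M.~Interlandi, B.~Li, S.~Schelter, W.~Wu, C.~Zhang. Data debugging with Shapley importance over end-to-end machine learning pipelines. arXiv:2204.11131, 2022.

\bibitem{iclr} B.~Karla\v{s}, D.~Dao, M.~Interlandi, S.~Schelter, W.~Wu, C.~Zhang. Data debugging with Shapley importance over machine learning pipelines. \emph{ICLR}, 2024.

\bibitem{jia} R.~Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. \emph{PVLDB} 12(11), 2019.

\bibitem{owen} G.~Owen. Multilinear extensions of games. \emph{Management Science} 18(5), 1972.

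\bibitem{rauzy} A.~Rauzy. New algorithms for fault trees analysis. \emph{Reliability Engineering and System Safety} 40(3), 1993.

\bibitem{certain} B.~Karla\v{s} et al. Nearest neighbor classifiers over incomplete information: From certain answers to certain predictions. \emph{PVLDB} 14(3), 2020.

\bibitem{wang} J.~T.~Wang, P.~Mittal, R.~Jia. Efficient data Shapley for weighted nearest neighbor algorithms. arXiv:2401.11103, 2024.

\bibitem{zhang} G.~Zhang, L.~Oettershagen, L.~Wang, A.~Gionis. Efficient Banzhaf-based data valuation for $k$-nearest neighbors classification. arXiv:2605.21033, 2026.

\bibitem{lyu} Z.~Lyu, L.~Peng. Exact and certified data Shapley for weighted nearest neighbor regression. arXiv:2607.11956, 2026.

\bibitem{aadithya} K.~Aadithya, T.~Michalak, N.~Jennings. Representation of coalitional games with algebraic decision diagrams. Technical Report UCB/EECS-2011-8, 2011.

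\bibitem{bhagat} S.~Bhagat, A.~Kim, S.~Muthukrishnan, U.~Weinsberg. The Shapley value in knapsack budgeted games. arXiv:1409.5200, 2014.

\bibitem{quadra} M.~Mohammadi, G.~Reznikov, P.~Sinitcyn, K.~Muandet, S.~L.~Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.

\bibitem{deutch} D.~Deutch, N.~Frost, B.~Kimelfeld, M.~Monet. Computing the Shapley value of facts in query answering. \emph{SIGMOD}, 2022.

\bibitem{karmakar} P.~Karmakar, M.~Monet, P.~Senellart, S.~Bressan. Expected Shapley-like scores of Boolean functions: Complexity and applications to probabilistic databases. arXiv:2401.06493, 2024.

\bibitem{kara} A.~Kara, D.~Olteanu, D.~Suciu. From Shapley value to model counting and back. \emph{PODS}, 2024.

\bibitem{wojtas} K.~Wojtas, K.~Magiera, T.~Miasko, P.~Faliszewski. Possible winners in noisy elections. arXiv:1405.6630, 2014.

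\bibitem{imber} A.~Imber, B.~Kimelfeld. Probabilistic inference of winners in elections by independent random voters. arXiv:2101.12524, 2021.

\bibitem{valiant} L.~G.~Valiant. The complexity of computing the permanent. \emph{Theoretical Computer Science} 8(2), 1979.

\bibitem{mann} I.~Mann, L.~S.~Shapley. Values of large games VI: Evaluating the electoral college exactly. RAND Corporation, 1962.

\end{thebibliography}

\appendix
\section{Proofs and Details}

Section~\ref{sec:proof} uses nothing from this appendix.

\subsection{Diagrams for Pairs of Outputs}\label{app:pairs}

Suppose that we are given, in place of the diagrams for $\tau_t$, those of~\cite[Theorem~5.1]{source}. That is, for every input $j$ and all $t,t'\in T$, we have an ADD of polynomial size for
\[
\psi_{j,t,t'}(S)=\bigl(|S|,\ \tau_t(S),\ \tau_{t'}(S\cup\{j\})\bigr),\qquad S\subseteq A\setminus\{j\}.
\]
A triple with an entry $\infty$ is read as $\infty$, so the value set is $(\{0,\dots,n\}\times\Gamma\times\Gamma)\cup\{\infty\}$. We show that $\E\,u(\bS)$ can still be computed.

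Put $H_t(\alpha,\gamma,\gamma')=h_t(\gamma)$ if $|\gamma'|=1$, and let $H_t$ be $0$ on all other values. For $j\notin S$,
\[
h_t(\tau_t(S))=\sum_{t'\in T}H_t\bigl(\psi_{j,t,t'}(S)\bigr).
\]
Indeed, both sides vanish if $\tau_t(S)=\infty$. Otherwise $f(S\cup\{j\})\supseteq f(S)$ is nonempty, and its first tuple is the only $t'$ for which $|\gamma'|=1$.

Now split according to the first input missing from $\bS$. With $\bS_j=\{1,\dots,j-1\}\cup\{a\in\bS:a>j\}$, Equation~\eqref{eq:telescope} gives
\[
\E\,u(\bS)=q_1\cdots q_n\,u(A)+\sum_{j=1}^n q_1\cdots q_{j-1}(1-q_j)\Bigl(g(0)+\sum_{t,t'}\E\,H_t\bigl(\psi_{j,t,t'}(\bS_j)\bigr)\Bigr).
\]
One run of the classifier gives $u(A)$. Inputs belong to $\bS_j$ independently, so \eqref{eq:rec}, with $H_t$ at the sink, computes each expectation on the right in polynomial time. Step~3 is unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

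We adapt the reduction from matchings to $2$-approval elections in~\cite{wojtas,imber}. Counting the perfect matchings of a graph is $\#\mathsf{P}$-hard~\cite{valiant}. Take a graph with $2r\ge2$ vertices and at least $r$ edges.

The inputs are the edges and one further input $i$. The labels are the vertices and one further label $\star$, which loses all ties and is the label of the only validation tuple. Each edge produces two outputs, labeled by its endpoints. Input $i$ produces two outputs labeled $\star$, which come last in the order $\prec$.

Let $K=2k+2$ with $0\le k\le r$, and let $S$ be a set of edges. Then $u(S)=0$. If $|S|>k$, the edges supply all $K$ neighbors, so $u(S\cup\{i\})=0$. If $|S|\le k$, every output of $S\cup\{i\}$ votes, and $\star$ wins exactly when $S$ is a matching. Writing $\mu_l$ for the number of matchings with $l$ edges, we get
\[
\varphi_i=\frac1n\sum_{l=0}^{k}\binom{n-1}{l}^{-1}\mu_l.
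\]
The values for $k=r$ and $k=r-1$ determine $\mu_r$, the number of perfect matchings. If training sets with fewer than $K$ examples are instead given utility $0$, only the term $l=k$ remains, and the value for $k=r$ suffices. \qed

\subsection{Proof of Corollary~\ref{cor:canonical}}\label{app:canonical}

We treat joins. For a fork or map, attach all inputs to one dummy dimension tuple, present with probability $1$. First fix rational probabilities $q_a\in[0,1)$ for the true inputs. We compute $\E\,u(\bS)$ in $O(n+m)$ operations, using the classical device of dividing a factor out of a generating function~\cite{mann}.

Work with rational polynomials in variables $z_y$, $y\in\mathcal{Y}$, modulo all monomials of degree greater than $K$, and write $z^\gamma=\prod_yz_y^{\gamma_y}$. This ring has constant dimension. Multiplication therefore costs $O(1)$, and so does division by an element with nonzero constant term.

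Visit the outputs in the order $\prec$. When $t$ is visited, let $c_a$ be the tally of the outputs of fact $a$ that strictly precede $t$. For facts $a$ and dimension tuples $d$, maintain $z^{c_a}$ and
\[
B_a=1-q_a+q_az^{c_a},\qquad P_d=\prod_{a\text{ attached to }d}B_a,\qquad C_d=1-q_d+q_dP_d,\qquad P=\prod_dC_d.
\]
The four displayed quantities have positive constant terms, and initializing them costs $O(n)$. Suppose $t$ requires $a$ and $d$. Given that both are present, the fact $a$, the other facts of $d$, and the other dimension tuples contribute independently to the tally. Hence
\[
\sum_{\gamma\in\Gamma}\Pr[\tau_t(\bS)=\gamma]\,z^\gamma=q_aq_d\,z^{c_a+\delta_t}\cdot\frac{P_d}{B_a}\cdot\frac{P}{C_d}.
\]
This gives $\E\,h_t(\tau_t(\bS))$ in $O(1)$ operations. Moving past $t$ changes only $c_a$, $B_a$, $P_d$, $C_d$ and $P$. Each product is updated in $O(1)$ operations, by dividing out the old factor and multiplying in the new one. Summing over $t$ gives $\E\,u(\bS)$ by \eqref{eq:telescope}.

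Finally, $\E\,u(\bS)$ is affine in $q_i$, so $U_1-U_0=2(U_{1/2}-U_0)$. This polynomial has degree less than $n$. Evaluate it at $q=0,\frac1n,\dots,\frac{n-1}{n}$ in $O(n(n+m))$ operations, interpolate in $O(n^2)$ operations, and apply \eqref{eq:owen}. \qed

\end{document}
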